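# Using the Overlap of State Distributions to Prove the Trust Region Bound for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

For deterministic policies learned with Gaussian exploration, Zimmer and Weng [2019] stated a trust region bound that motivates their algorithm, Penalized Neural Fitted Actor Critic (PeNFAC). Bounds of this type are usually proved by coupling, by perturbation, or by induction over time. We give a simpler argument, which consists of one pointwise inequality integrated once, and which yields the optimal constant. The stated bound follows for every discount factor when the state distributions are normalized. For unnormalized distributions, the printed bound is false in general. We prove its corrected form and determine exactly when the printed form remains true.

## 1 Introduction

Trust region methods evaluate a new policy on the states visited by the current one [Kakade and Langford, 2002; Schulman *et al.*, 2015]. Their justification is a bound on the error caused by this substitution. The classical bounds use the total variation distance between the two action distributions. This distance always equals one between a deterministic policy and a Gaussian policy. Zimmer and Weng [2019, Theorem 5.2] therefore stated a bound that relies instead on Lipschitz transitions.

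Their proof expands the state distributions over all paths, and one of its steps is invalid. A correct proof can be assembled from known tools. The shortest we know of is a perturbation argument [Pirotta *et al.*, 2013; Achiam *et al.*, 2017], which gives a bound that is linear in the one-step error. Lobel and Parr [2024] obtained the optimal nonlinear dependence with a longer argument, which follows the overlap of two state distributions from each timestep to the next.

In this paper, we apply their overlap idea directly to the *discounted* distributions. Each of these solves a flow equation with nonnegative coefficients. Their minimum therefore satisfies the corresponding inequality for the minimum of the two transition kernels. Comparing the total masses of the two sides gives the bound.

We first recall the existing arguments and discuss how the published statement can be read. We then present our lemma and derive the trust region bound from it. Finally, an example shows that the bound is tight and that the printed statement cannot be proved beyond the range that we cover.

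## 2 Background

We consider a Markov Decision Process (MDP) with state space $\mathcal S$, action space $\mathbb R^m$, transition density $T(s'|s,a)$, reward $R$, initial density $T_0$ and discount factor $\gamma\in[0,1)$. Densities are taken with respect to a $\sigma$-finite measure $ds$, and $I(\mathcal S)=\int_{\mathcal S}ds$ is the volume of $\mathcal S$. All functions are measurable and all policies are stationary.

A policy $\pi$, deterministic or stochastic, induces the kernel
$$P^\pi(s'|s)=\mathbb E_{a\sim\pi(\cdot|s)}\,T(s'|s,a)$$
and a density $p_t^\pi$ for the state at time $t$. Its discounted state distribution has an unnormalized and a normalized version:
$$d_\gamma^\pi=\sum_{t\ge0}\gamma^tp_t^\pi,\qquad \bar d^\pi=(1-\gamma)\,d_\gamma^\pi .$$
Separating the term $t=0$ gives the flow equation
$$\bar d^\pi(s')=(1-\gamma)T_0(s')+\gamma\int_{\mathcal S}\bar d^\pi(s)P^\pi(s'|s)\,ds. \tag{1}$$

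Since $|x-y|=x+y-2\min(x,y)$, the total variation distance between two probability densities is
$$\mathrm{TV}(p,q)=\frac12\int_{\mathcal S}|p-q|=1-\int_{\mathcal S}\min(p,q). \tag{2}$$

In the trust region problem, $\mu$ and $\tilde\mu$ are deterministic policies and $\pi(\cdot|s)=\mathcal N(\mu(s),\sigma^2I)$. The advantage function of $\pi$ is $A^\pi=Q^\pi-V^\pi$. We assume that the two quantities
$$\epsilon=\sup_{s,a}|A^\pi(s,a)|,\qquad \Delta=\sup_s\|\tilde\mu(s)-\mu(s)\|_2+\frac{2m\sigma}{\sqrt{2\pi}}$$
are finite. The error to be bounded is
$$G=\Big|\int_{\mathcal S}\big(d_\gamma^{\tilde\mu}(s)-d_\gamma^\pi(s)\big)A^\pi\big(s,\tilde\mu(s)\big)\,ds\Big|.$$
With normalized distributions, it becomes $\bar G=(1-\gamma)G$.

Lipschitz continuity in the action has a pointwise and an integrated form. For all $s,s',a,b$, they respectively require
$$|T(s'|s,a)-T(s'|s,b)|\le L\|a-b\|_2, \tag{3}$$
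$$\int_{\mathcal S}|T(s'|s,a)-T(s'|s,b)|\,ds'\le\Lambda\|a-b\|_2. \tag{4}$$
When the volume is finite, (3) implies (4) with $\Lambda=L\,I(\mathcal S)$. Condition (4) does not depend on the reference measure. An initial distribution without a density can thus be handled by adding it to $ds$.

## 3 Existing Arguments

We describe here three ways of comparing discounted state distributions. Each can be adapted to our setting, and none is used in our proofs. Below, $\alpha$ is the largest total variation distance between the two next-state distributions at a common state.

### 3.1 Coupling

Kakade and Langford [2002], for mixture policies, and Schulman *et al.* [2015] split the trajectories according to whether the two policies have already disagreed. In our setting the next states must be coupled, rather than the actions. One constructs the joint process, bounds the probability of a disagreement by time $t$ by $1-(1-\alpha)^t$, and sums over $t$.

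### 3.2 Perturbation

One subtracts the two flow equations and inserts a cross term:
$$\bar d^{\tilde\mu}-\bar d^\pi=\gamma(\bar d^{\tilde\mu}-\bar d^\pi)P^{\tilde\mu}+\gamma\,\bar d^\pi(P^{\tilde\mu}-P^\pi).$$
After a triangle inequality, the first term is bounded by the non-expansiveness of a Markov operator and the second by the one-step error. The resulting bound on the distance is $\gamma\alpha/(1-\gamma)$.

Variants appear in Pirotta *et al.* [2013] and in Achiam *et al.* [2017, Lemma 3], where $\alpha$ is replaced by an average over states. For value functions, this is the usual proof of the simulation lemma of Kearns and Singh [2002]. Na and Lee [2026] use that form under (4) to compare a deterministic policy with its Gaussian smoothing.

### 3.3 Overlap at Each Timestep

For discrete MDPs, Lobel and Parr [2024] show by induction that the two distributions at time $t$ share a mass of at least $(1-\alpha)^t$. They credit Jiang *et al.* [2016] with a similar technique. They then decompose the error at each time and sum the resulting series. This gives the factor $\gamma\alpha/(1-\gamma+\gamma\alpha)$, which they prove optimal.

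## 4 Discussions

Before proving the bound, we need to settle what it asserts.

### 4.1 The Published Statement

Zimmer and Weng bound the error by
$$B=\frac{\epsilon L}{1-\gamma}\,\sup_{t=1,2,\dots}\Delta^t .$$
Thus $B\ge\epsilon L\Delta/(1-\gamma)$, with equality when $\Delta\le1$. Their appendix uses condition (3). It also assumes a finite volume and rescales it so that $I(\mathcal S)\le1$, letting $L$ absorb the change.

Their statement writes the distributions as $d^\pi$, without a subscript, whereas their proof uses $d^\pi_\gamma$. This leaves two readings:

1) The normalized reading, $\bar G\le B$, is true (Corollary 5.3).

2) The unnormalized reading, $G\le B$, is the one that their proof aims at. At unit volume it is true for $\gamma\le1/2$ and false for every $\gamma>1/2$ (Corollary 5.3 and Proposition 6.1).

They also describe $T$ as taking values in $[0,1]$. If this is imposed together with $I(\mathcal S)\le1$, then $\int T(s'|s,a)\,ds'=1$ forces $T(\cdot|s,a)=1$ almost everywhere. In that case $G=0$ and both readings hold trivially. We therefore allow arbitrary densities.

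### 4.2 The Published Proof

Along a path, let $x_k$ and $y_k$ be the densities of the $k$-th transition under the two policies. The difference of the path densities is $\prod_kx_k-\prod_ky_k$. Their Appendix A.3 replaces it with $\prod_k(x_k-y_k)$. Small one-step errors then appear to multiply, when in fact they accumulate. This is how a factor $\gamma/(1-\gamma)$ is lost.

## 5 Trust Region from the Overlap

In this section, we state the overlap inequality and its consequences.

### 5.1 Bound for Deterministic Policies

**Lemma 5.1.** *Let $\pi$ and $\tilde\pi$ be any two policies. Put $w=\min(\bar d^\pi,\bar d^{\tilde\pi})$ and $\eta(s)=\mathrm{TV}\big(P^\pi(\cdot|s),P^{\tilde\pi}(\cdot|s)\big)$. Then*
$$(1-\gamma)\,\mathrm{TV}(\bar d^\pi,\bar d^{\tilde\pi})\le\gamma\int_{\mathcal S}w(s)\eta(s)\,ds .$$

Appendix A.1 gives the proof, which replaces both factors in (1) by their minima and integrates. It needs neither the joint process of Section 3.1 nor the induction and summation of Section 3.3. The perturbation argument is already short, but it requires a decomposition and two separate norm estimates. Here a single use of monotonicity replaces them.

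The conclusion is also stronger. Using $w\le\bar d^\pi$ gives the averaged bound of Section 3.2. Using $\int w=1-\mathrm{TV}(\bar d^\pi,\bar d^{\tilde\pi})$ gives the optimal factor of Section 3.3. Neither of those two bounds is new. Our contribution is the one-step derivation that contains both.

**Theorem 5.2.** *Let $\mu$ and $\tilde\mu$ be deterministic policies and let $\pi(\cdot|s)=\mathcal N(\mu(s),\sigma^2I)$. If $T$ satisfies (4), then*
$$\bar G=(1-\gamma)\,G\le\frac{\epsilon\gamma\Lambda\Delta}{1-\gamma+\gamma\Lambda\Delta/2}. \tag{5}$$

Appendix A.2 contains the proof. The theorem places no restriction on the volume, and its right-hand side stays finite when $\Delta>1$. Dropping the last term of the denominator gives the published inequality.

**Corollary 5.3 (the bound of Zimmer and Weng).** *Suppose that $T$ satisfies (3) and that $I(\mathcal S)<\infty$.*

*(i) If $\gamma I(\mathcal S)\le1$, in particular if $I(\mathcal S)\le1$, then $\bar G\le B$.*

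*(ii) If $\gamma I(\mathcal S)\le1-\gamma$, then $G\le B$.*

The unnormalized statement can thus be repaired in either of two ways. One can keep $I(\mathcal S)\le1$ and multiply $B$ by $\gamma/(1-\gamma)$. One can also keep $B$ as printed and rescale the volume to $1-\gamma$ instead of $1$, with $L$ again absorbing the change.

### 5.2 Practical Bound

PeNFAC measures the distance between policies on visited states only. The same lemma gives a bound of this kind, in the manner of Achiam *et al.* [2017]. Under (4),
$$G\le\frac{\epsilon\gamma\Lambda}{(1-\gamma)^2}\Big(\mathbb E_{s\sim\bar d^\pi}\|\tilde\mu(s)-\mu(s)\|_2+\sigma\sqrt m\Big). \tag{6}$$
This is also proved in Appendix A.2. The practical advice of Zimmer and Weng, to limit both the policy step and the exploration noise, is therefore unaffected by the correction.

## 6 Example

One family of MDPs answers two questions:

1) Can the bound (5) be improved?

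2) Can the conditions of Corollary 5.3 be relaxed?

The family is a continuous version of the two-state example of Lobel and Parr [2024]. We choose its rewards so that the advantage function is explicit.

**Proposition 6.1.** *Let $\gamma\in(0,1)$ and $v>0$. For each $\sigma>0$ there are an MDP of volume $v$ satisfying (3) and (4), and policies $\mu,\tilde\mu$, such that the following holds. As $\sigma\to0$, the ratio of the two sides of (5) tends to $1$ uniformly in $\gamma$, and for fixed $\gamma$,*
$$\frac{\bar G}{B}\to\gamma v,\qquad\frac GB\to\frac{\gamma v}{1-\gamma}.$$

The construction is in Appendix A.3. It shows that (5) is asymptotically attained and that both volume thresholds in Corollary 5.3 are exact. For $\gamma=0.99$, $\sigma=0.01$ and $v=1$, it gives the following values.

| Quantity | Value |
|---|---|
| True error $G$ | between $88.10$ and $88.27$ |
| Bound on $G$ from Theorem 5.2 | $\approx 88.26$ |
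| Bound on $G$ from the perturbation argument | $\approx 157.98$ |
| Printed bound $B$ | $\approx 1.60$ |

Taking $v=2$ instead makes $T$ take values in $[0,1]$, leaves $G$ unchanged and halves $B$.

## 7 Conclusion

We proved the trust region bound for deterministic policies by taking the minimum of two flow equations and integrating. The argument gives the optimal constant and the published inequality for normalized distributions. For unnormalized distributions, the printed inequality holds over all MDPs of a given volume exactly when $\gamma I(\mathcal S)\le1-\gamma$. Theorem 5.2 replaces it in the remaining cases.

Like the original statement, our result does not cover deterministic dynamics that vary with the action. Those call for a weaker metric than total variation.

## References

[Achiam *et al.*, 2017] J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. In *ICML*, 2017. arXiv:1705.10528.

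[Jiang *et al.*, 2016] N. Jiang, S. Singh, and A. Tewari. On structural properties of MDPs that bound loss due to shallow planning. In *IJCAI*, 2016.

[Kakade and Langford, 2002] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[Kearns and Singh, 2002] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[Lobel and Parr, 2024] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. In *Reinforcement Learning Conference*, 2024. arXiv:2406.16249.

[Na and Lee, 2026] H. Na and D. Lee. Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228, 2026.

[Pirotta *et al.*, 2013] M. Pirotta, M. Restelli, A. Pecorino, and D. Calandriello. Safe policy iteration. In *ICML*, 2013.

[Schulman *et al.*, 2015] J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel. Trust region policy optimization. In *ICML*, 2015. arXiv:1502.05477.

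[Zimmer and Weng, 2019] M. Zimmer and P. Weng. Exploiting the sign of the advantage function to learn deterministic policies in continuous domains. In *IJCAI*, pages 4496–4502, 2019. arXiv:1906.04556.

## A Proofs

### A.1 Overlap of two discounted state distributions

*Proof of Lemma 5.1.* By (1), the right-hand side below is at most $\bar d^\pi(s')$ and at most $\bar d^{\tilde\pi}(s')$. Hence
$$w(s')\ge(1-\gamma)T_0(s')+\gamma\int_{\mathcal S}w(s)\min\big(P^\pi(s'|s),P^{\tilde\pi}(s'|s)\big)\,ds .$$
Integrating over $s'$, with Tonelli's theorem and (2), gives
$$\int_{\mathcal S}w\ \ge\ 1-\gamma+\gamma\int_{\mathcal S}w\,(1-\eta).$$
This says that $(1-\gamma)\big(1-\int w\big)\le\gamma\int w\eta$, which is the claim by (2). ∎

### A.2 Trust region bound under Gaussian exploration

*Proof of Theorem 5.2.* Take $\tilde\pi=\tilde\mu$ and let $Z\sim\mathcal N(0,I)$ in $\mathbb R^m$. Averaging (4) over the action $\mu(s)+\sigma Z$ gives
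$$2\eta(s)\le\Lambda\,\mathbb E\|\tilde\mu(s)-\mu(s)-\sigma Z\|_2\le\Lambda\Delta, \tag{7}$$
because $\mathbb E\|Z\|_2\le\mathbb E\|Z\|_1=2m/\sqrt{2\pi}$.

Write $D=\mathrm{TV}(\bar d^\pi,\bar d^{\tilde\mu})$. Since $\int w=1-D$, Lemma 5.1 gives $(1-\gamma)D\le\frac12\gamma\Lambda\Delta\,(1-D)$. Solving for $D$, we obtain
$$\bar G\le\epsilon\int_{\mathcal S}|\bar d^{\tilde\mu}-\bar d^\pi|=2\epsilon D\le\frac{\epsilon\gamma\Lambda\Delta}{1-\gamma+\gamma\Lambda\Delta/2}.\qquad∎$$

*Proof of Corollary 5.3.* With $\Lambda=L\,I(\mathcal S)$, inequality (5) gives
$$\bar G=(1-\gamma)G\le\gamma I(\mathcal S)\,\frac{\epsilon L\Delta}{1-\gamma}.$$
Both claims follow, because $\epsilon L\Delta/(1-\gamma)\le B$. ∎

*Proof of (6).* Lemma 5.1 and $w\le\bar d^\pi$ give $(1-\gamma)^2G\le\epsilon\gamma\,\mathbb E_{s\sim\bar d^\pi}[2\eta(s)]$. We conclude with the first inequality of (7), the triangle inequality and $\mathbb E\|Z\|_2\le\sqrt m$. ∎

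### A.3 Tightness and failure of the unnormalized statement

*Proof of Proposition 6.1.* Split $\mathcal S=[0,v]$ into two halves $\mathcal S_+$ and $\mathcal S_-$, with uniform densities $u_+$ and $u_-$. Take $m=1$, $\mu=\tilde\mu=0$ and $T_0=u_+$. With $q(a)=\min(1,|a|)$, define
$$T(\cdot|s,a)=\begin{cases}(1-q(a))\,u_++q(a)\,u_-&\text{if }s\in\mathcal S_+,\\ u_-&\text{if }s\in\mathcal S_-,\end{cases}$$
$$R(s,a)=\pm\Big(2e^{-3a^2/(2\sigma^2)}-1\Big)\quad\text{for }s\in\mathcal S_\pm .$$
Conditions (3) and (4) hold with $L=2/v$ and $\Lambda=2$. Moreover, $\Delta=\mathbb E|\sigma Z|=\sigma\sqrt{2/\pi}$.

Since $\mathbb E\,e^{-3Z^2/2}=1/2$, the expected reward of $\pi$ is zero in every state. Hence $V^\pi=0$ and $A^\pi=R$. In particular, $\epsilon=1$ and $A^\pi(s,\tilde\mu(s))=\pm1$ on $\mathcal S_\pm$.

Policy $\tilde\mu$ never leaves $\mathcal S_+$. Policy $\pi$ leaves it with probability $p=\mathbb E\,q(\sigma Z)$ at each step and never returns. By (1), the mass $y$ of $\bar d^\pi$ on $\mathcal S_+$ satisfies $y=1-\gamma+\gamma(1-p)y$. Therefore
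$$\bar G=2(1-y)=\frac{2\gamma p}{1-\gamma+\gamma p}.$$

For $x\ge0$ we have $0\le x-\min(1,x)\le x^2/4$. Thus $\Delta-\sigma^2/4\le p\le\Delta$, and $p/\Delta\to1$ as $\sigma\to0$. The right-hand side of (5) equals $2\gamma\Delta/(1-\gamma+\gamma\Delta)$. The ratio of $\bar G$ to it therefore lies in $[p/\Delta,1]$ for every $\gamma$.

Finally, when $\Delta\le1$ we have $B=2\Delta/\big(v(1-\gamma)\big)$, so that
$$\frac GB=\frac p\Delta\cdot\frac{\gamma v}{1-\gamma+\gamma p}\longrightarrow\frac{\gamma v}{1-\gamma}.$$
Multiplying by $1-\gamma$ gives the limit of $\bar G/B$. ∎
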